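\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\begin{document}
\title{Higher-Order Finite-Sum Optimization:\\ Variance Reduction and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a model usually means minimizing an average of $n$ nonconvex losses. When their $p$th derivatives are Lipschitz, $\mathcal{O}(\epsilon^{-(p+1)/p})$ full passes over the data find an $\epsilon$-stationary point. How much of this cost can be saved by sampling was left open by Emmenegger, Kyng, and Zehmakan (2022), whose lower bound is a factor $\sqrt n$ below the best upper bound for $p=2$ and further below it for $p\geq3$. We show that, for every $p\geq1$, the optimal number of component queries is $\Theta(n+n^{1-1/(2p)}\epsilon^{-(p+1)/p})$, with no logarithmic factors. First, we give an algorithm that keeps an exact Taylor polynomial of the objective and samples only the remainder. It attains this rate in every dimension and needs smoothness only in mean square. Second, we prove a matching lower bound for all randomized algorithms. It holds even when every loss is individually smooth, and already in dimension ten. The rate is therefore optimal both without a restriction on the dimension and in each fixed dimension $d\geq10$.
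\end{abstract}

\section{Introduction}
\subsection{Motivation}
An empirical risk is an average $F=\frac1n\sum_{i=1}^nf_i$, where $f_i$ is the loss on one example or one client. For nonconvex losses, the standard goal is a point $x$ with $\norm{\nabla F(x)}\leq\epsilon$. Two tools make such a point cheaper to find:
\begin{itemize}
\item derivatives up to order $p$ reduce the number of evaluations of $F$ from $\epsilon^{-2}$ to $\epsilon^{-(p+1)/p}$ \cite{Birgin};
\item variance reduction lowers the amortized cost of a gradient step from $n$ component queries to $\sqrt n$ \cite{SPIDER,PAGE}.
\end{itemize}
Each tool has a matching lower bound \cite{Carmon,SPIDER}. Their combination is less well understood, because they work against each other. Higher-order methods gain by taking long steps, while variance reduction gains by reusing information between nearby points. For $p=2$, the best known method uses $\widetilde{\mathcal O}(n^{3/4}\epsilon^{-3/2})$ queries \cite{STR}, whereas the known lower bound for individually smooth losses is $\Omega(n^{1/4}\epsilon^{-3/2})$ \cite{EKZ}. The gap widens for $p\geq3$. This leaves the following problem from \cite{EKZ} open.
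\begin{question}\label{Q1}
How many $p$th-order component queries does a randomized algorithm need to find a stationary point of a finite sum?
\end{question}

The hard instances in \cite{SPIDER,ZhouGu,EKZ} have a dimension that grows with both $n$ and $1/\epsilon$. They do not cover a model of fixed size trained on more and more data. Since faster methods do exist in very low dimension \cite{Vavasis,BM,HZ}, we also ask:
\begin{question}\label{Q2}
Is the optimal dependence on $n$ any better when the dimension is fixed?
\end{question}

\subsection{Our Work}
We answer Question \ref{Q1} for every $p$, and Question \ref{Q2} for every dimension $d\geq10$. Table \ref{Tab} compares the rates.
\begin{itemize}
\item \textbf{An optimal algorithm of every order.} We find an $\epsilon$-stationary point with $\mathcal O(n+n^{1-1/(2p)}\epsilon^{-(p+1)/p})$ queries. The constant depends on neither $p$ nor $d$.
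\item \textbf{A matching lower bound.} We raise the lower bound of \cite{EKZ} by a factor $\sqrt n$. \textit{To our knowledge, this gives the first tight randomized bound for any $p\geq2$.} It also shows that individual smoothness, mean-squared smoothness, and all conditions in between have the same complexity.
\item \textbf{Hardness in constant dimension.} Our hard instance lives in $\R^{10}$ for all $n$, $p$, and $\epsilon$. It remains hard if a query reveals derivatives of all orders.
\end{itemize}

\begin{table}[t]
\centering
\caption{The factor multiplying $\epsilon^{-(p+1)/p}$ for individually smooth components.}\label{Tab}
\begin{tabular}{lccc}
\toprule
&Earlier lower&Earlier upper&This work\\
\midrule
$p=2$&$n^{1/4}$ \cite{EKZ}&$\widetilde{\mathcal O}(n^{3/4})$ \cite{STR}&$\Theta(n^{3/4})$\\
$p\geq3$&$n^{\frac12-\frac1{2p}}$ \cite{EKZ}&$n$ \cite{Birgin}&$\Theta(n^{1-\frac1{2p}})$\\
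\bottomrule
\end{tabular}
\end{table}

\section{Literature Review}
\textbf{Variance Reduction.} The recursive gradient estimator of \cite{SARAH,SPIDER} gives the rate $n+\sqrt n\epsilon^{-2}$ for $p=1$ \cite{SPIDER,PAGE}. Hessians were used as control variates in \cite{Gower}. For $p=2$, Zhou \textit{et al.} \cite{SVRC} obtained the factor $n^{4/5}$ and Shen \textit{et al.} \cite{STR} obtained $n^{3/4}$, both up to logarithms and with a second-order guarantee in addition. Our algorithm builds on both the recursive estimator and Taylor control variates. \textit{However, the second-order methods above sample Hessians and control the error by matrix concentration, which depends on the dimension and does not carry over to higher-order tensors.}

\textbf{Finite-Sum Lower Bounds.} For $p=1$, the factor $\sqrt n$ is necessary under mean-squared smoothness \cite{SPIDER,ZhouGu,PAGE}. The same factor has recently been reported under individual smoothness \cite{Dense}, so we claim no novelty for the rate at $p=1$. Like \cite{Dense}, we spread a weak bias over all components; biased coins are a classical device in stochastic lower bounds \cite{ABRW}. For general $p$, Emmenegger \textit{et al.} \cite{EKZ} proved that deterministic algorithms need the factor $n$ and randomized ones need $n^{(p-1)/(2p)}$. For $p=2$, they reached $n^{5/12}$ on a larger class defined by a third-moment condition. \textit{However, none of these randomized bounds is tight for $p\geq2$.}

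\textbf{Fixed Dimension.} Hidden paths were used to prove planar lower bounds for a single function in \cite{Vavasis,BM,HZ}. Recent work shows that gradient descent is optimal for $d\geq7$ \cite{Seven}, and that its exponent is optimal among randomized algorithms exactly when $d\geq6$ \cite{Six}. Second-order oracles on a box are treated in \cite{Box}, whose lower bounds recursively insert short random paths into a longer one. Our hard instance is nested in this sense as well. \textit{However, these results concern one function with an exact oracle, whereas the components of a finite sum leak information about their average gradually.}

\section{Model and Problem Formulation}
\subsection{Finite-Sum Setup}
Fix integers $n,p,d\geq1$ and reals $L,\Delta,\epsilon>0$. Let $f_1,\dots,f_n:\R^d\to\R$ be $p$ times continuously differentiable, and suppose that $F=\frac1n\sum_if_i$ satisfies $F(0)-\inf F\leq\Delta$. We use Euclidean norms for vectors and operator norms for tensors, and write $B(x,r)$ for a closed ball. We consider two smoothness conditions, each required for all $x,y\in\R^d$.

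\begin{assumption}[Individual Smoothness]\label{A1}
For every $i$,
\[\norm{\nabla^pf_i(x)-\nabla^pf_i(y)}\leq L\norm{x-y}.\]
\end{assumption}
\begin{assumption}[Mean-Squared Smoothness]\label{A2}
\[\frac1n\sum_{i=1}^n\norm{\nabla^pf_i(x)-\nabla^pf_i(y)}^2\leq L^2\norm{x-y}^2.\]
\end{assumption}
Assumption \ref{A1} implies Assumption \ref{A2}. The third-moment condition of \cite{EKZ} lies between them.

\subsection{Goals}
A \textit{query} $(i,x)$ returns $f_i(x),\nabla f_i(x),\dots,\nabla^pf_i(x)$. An algorithm may be adaptive and randomized, and may do any computation between queries. It \textit{solves} a class if, on each instance, it outputs $\hat x$ with $\norm{\nabla F(\hat x)}\leq\epsilon$ with probability at least $2/3$. The \textit{complexity} of the class is the smallest worst-case number of queries of such an algorithm. Throughout,
\begin{align}
\Gamma\triangleq L^{1/p}\Delta\,\epsilon^{-(p+1)/p}.
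\end{align}
The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote constants that depend only on $p$. Their values may change between occurrences.

\section{Variance Reduction on the Taylor Remainder}
\subsection{How Far Does One Full Pass Reach?}
Querying all components at a point $a$ gives the degree-$p$ Taylor polynomial $P_i$ of each $f_i$ at $a$. Put $R_i=f_i-P_i$, and let $P$ and $R$ be the averages of the $P_i$ and the $R_i$. Then $F=P+R$ with $P$ known, and the gradient of the unknown part varies slowly near $a$.

\begin{lemma}[Proof in Appendix \ref{PL1}]\label{L1}
Under Assumption \ref{A2}, all $x,y\in B(a,h)$ satisfy
\[\frac1n\sum_{i=1}^n\norm{\nabla R_i(x)-\nabla R_i(y)}^2\leq (Lh^{p-1})^2\norm{x-y}^2.\]
\end{lemma}

Intuitively, $n$ samples then track $\nabla R$ along a path of length $h$ with error $Lh^p/\sqrt n$. This error stays below $\epsilon$ up to $h\approx(\sqrt n\epsilon/L)^{1/p}$, which is $n^{1/(2p)}$ times the usual step length of a $p$th-order method.

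\subsection{Algorithm Description}
Algorithm \ref{Alg} makes one full pass per epoch. Within an epoch it samples only gradients, so it never has to estimate a matrix or a tensor. Its step uses a norm penalty, as in Ekeland's principle \cite{Ekeland}.

\begin{algorithm}[t]
\caption{Remainder Tracking}\label{Alg}
Set $m=\lceil\sqrt n\rceil$, $h=(m\epsilon/(48L))^{1/p}$, $r=h/m$, $S=\lceil12\Delta/(\epsilon h)\rceil$, and $a=0$\;
\For{epochs $1,\dots,S$}{
Query every $f_i$ at $a$ to obtain $P_1,\dots,P_n$ and $P$\;
Set $x_0=a$ and $v_0=0$\;
\For{$t=0,\dots,m-1$}{
Let $x_{t+1}$ minimize $P(z)+\langle v_t,z\rangle+\frac\epsilon2\norm{z-x_t}$ over $z\in B(x_t,r)$\;
Draw a multiset $\mathcal I$ of $m$ independent uniform indices\;
$v_{t+1}=v_t+\frac1m\sum_{i\in\mathcal I}(\nabla R_i(x_{t+1})-\nabla R_i(x_t))$\;
}
Set $a=x_m$\;
}
\textbf{Return} $x_{t+1}$ for a uniformly random one of the $Sm$ steps\;
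\end{algorithm}

\begin{theorem}[Proof in Appendix \ref{PT1}]\label{T1}
In every dimension, Algorithm \ref{Alg} solves the class given by Assumption \ref{A2} with at most $9n+5184\,n^{1-1/(2p)}\Gamma$ queries.
\end{theorem}

\begin{remark}
The step need not be a global minimizer. It suffices to follow the gradient flow of $P+\langle v_t,\cdot\rangle$ from $x_t$ until it reaches the boundary of the ball or its gradient has norm at most $\epsilon/2$. This uses no queries.
\end{remark}

\section{A Matching Lower Bound in Dimension Ten}\label{Sec:LB}
We first build a random function whose near-stationary points all lie at the end of a long hidden valley. We then split it into $n$ components and show that following the valley costs $\Omega(n)$ queries per unit of length.

\subsection{The Hidden Route}
Write points of $\R^{10}$ as $(t,y)\in\R\times\R^9$, and call $t$ the \textit{time}. Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $\theta'\leq2$. Let
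\[w_j=2^{\lceil\lambda(5/4)^j\rceil}\quad(j\geq0),\qquad\alpha=63/32,\]
where $\lambda$ is a large absolute constant fixed in Appendix \ref{PP3}. In particular, $w_0\geq2$ and $w_{j+1}\geq16w_j$. Constants named $C$ or $C_p$ do not depend on $\lambda$.

\begin{definition}[Hops and Walks]
A \emph{hop} of level $j$ consists of $13$ phases of duration $w_{j+2}$, so it lasts $\tau_j=13w_{j+2}$. A \emph{walk} of level $0$ is one hop of level $0$, and lasts $T_0=\tau_0$. A walk of level $j\geq1$ alternates $K_j+1$ hops of level $j$ with $K_j$ walks of level $j-1$, called its \emph{subwalks}. It lasts
\[T_j=K_jT_{j-1}+(K_j+1)\tau_j,\]
where $K_j$ is the largest integer for which $T_j\leq w_j^\alpha$.
\end{definition}

The instance uses one walk of some level $J\geq1$, called the \textit{root}. For the root alone, we allow any number of subwalks between $1$ and $K_J$. Let $T$ be its duration, and let $N(W)$ be the number of level-$0$ hops within a walk $W$.

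\begin{lemma}[Proof in Appendix \ref{PL2}]\label{L2}
For large $\lambda$, we have $T_0\leq w_0^\alpha$ and $K_j\geq1$ for all $j\geq1$. For every $T^*\geq T_1$, there is a root $W$ with $T\leq T^*$ and $N(W)\geq cT^*$.
\end{lemma}

Number all hops $1,\dots,M$ in order of time. Hop $k$ has level $j(k)$ and occupies $[s_k,s_{k+1}]$, where $s_1=0$ and $s_{M+1}=T$. Its \textit{own walk} is the walk of level $j(k)$ that contains it. For $k<M$, let $k^+$ be the first later hop of level at least $j(k)$. This schedule is deterministic.

The positions are random. Hop $k$, of level $j$, draws an independent uniform \textit{offset} from
\[w_{j+1}\mathbb Z^9\cap[0,w_{j+2}/16)^9.\]
Its \textit{destination} $a_k$ is this offset plus the center of its own walk. The \textit{center} of the root is $a_0=0$, and the center of a subwalk is the destination of the hop just before it. Both $a_{k-1}$ and $a_k$ belong to $w_j\mathbb Z^9$.

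The \textit{route} $c_k(t)$ equals $a_{k-1}$ through phase $2$ and equals $a_k$ from phase $12$ on. In phase $2+i$, for $i=1,\dots,9$, coordinate $i$ moves to its new value and then rests. It moves in consecutive steps of duration $w_j$, each with profile $\pm w_j\theta(\cdot/w_j)$. By induction on $j$,
\begin{align}\label{Cube}
\begin{gathered}
\text{all routes within a level-$j$ walk with center $o$}\\
\text{stay in }o+[0,w_{j+2}/16)^9.
\end{gathered}
\end{align}
Hence one phase is long enough for each coordinate. The route is smooth, with speed at most $2$.

\subsection{The Objective}
Let $\kappa=1/16$. The \textit{well} and the \textit{cone} of width $w$ are
\begin{align*}
\psi_w(y)&=\theta(2-\norm y/w),\\
\Lambda_w(y)&=\kappa\int_{\norm y}^\infty\theta(2u-1)\,\theta(3-u/w)\,du.
\end{align*}
Both are smooth and radially nonincreasing. The well equals $1$ for $\norm y\leq w$ and vanishes for $\norm y\geq2w$. The cone has height at most $3\kappa w$, has radial slope $-\kappa$ for $1\leq\norm y\leq2w$, and vanishes for $\norm y\geq3w$.

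For hop $k$ of level $j$, let $I_k$ be twice the time from the start of its own walk to $s_k$, and put
\begin{align*}
\theta_{k,i}(t)&=\theta\big((t-s_k)/w_{j+2}-i+1\big),\\
E_k(t)&=2\int_{-\infty}^t\big(\theta(u-s_k)-\theta(u-s_{k+1})\big)du.
\end{align*}
Thus $\theta_{k,i}$ rises from $0$ to $1$ during phase $i$. The function $E_k$ rises from $0$ to $2\tau_j$ during $[s_k,s_{k+1}+1]$, and $I_k+E_k\leq2T_j$. The hop contributes a \textit{tube}
\begin{align}\label{Tube}
U_k=(1-\theta_{k,13})\big[&(\theta_{k,2}I_k+E_k)\,\psi_{w_j}(y-c_k(t))\nonumber\\
&+\theta_{k,1}\,\Lambda_{w_j}(y-c_k(t))\big]
\end{align}
and a \textit{station}
\begin{align}\label{Station}
V_k={}&\theta_{k,13}(1-\theta_{k^+,2})(I_k+E_k)\,\psi_{w_{j+1}}(y-a_k)\nonumber\\
&+\theta_{k,12}(1-\theta_{k+1,2})\,\Lambda_{w_{j+1}}(y-a_k).
\end{align}
For $k=M$, we read $\theta_{k^+,2}$ and $\theta_{k+1,2}$ as zero. The objective is
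\begin{align}
\Phi&=G-\sum_{k=1}^M(U_k+V_k),\\
G(t,y)&=\int_0^t(2\theta(u)-1)du+\frac\kappa2\int_0^{\norm y}\theta(2u-1)du.\nonumber
\end{align}

The background $G$ rises with time for $t\geq1$, while the valley floor falls. A narrow tube carries the valley to a random destination, where it opens into a wide station. The next subwalk runs on the flat floor of that station, and its last destination is the start of the next tube. The cones prevent stationary points from appearing when depth passes between wells.

\begin{proposition}[Proof in Appendix \ref{PP1}]\label{P1}
For all offsets, $\Phi(0)-\inf\Phi\leq3T$. Moreover, $\norm{\nabla\Phi(t,y)}\geq1/32$ unless $\norm{y-a_M}\leq3w_{J+1}$.
\end{proposition}

\subsection{Splitting the Objective among the Components}
We cut $G-\Phi$ into \textit{atoms}. Each atom has a closed \textit{footprint} that contains its support. For hop $k$ of level $j$, there are two kinds.
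\begin{itemize}
\item \textit{Station atom.} This is $V_k$, labeled by $(k,a_k)$. Its footprint is the time interval from $s_k$ to the end of phase $2$ of hop $k^+$, times $B(a_k,3w_{j+1})$. For $k=M$, the interval is $[s_M,\infty)$.
\item \textit{Tube atoms.} Put $u=(t-s_k)/w_j$. For each integer $0\leq i\leq\tau_j/w_j$, the function $(\theta(u-i+1)-\theta(u-i))U_k$ is an atom. It is labeled by $k$, $i$, and the restriction of $c_k$ to $|u-i|\leq1$. Its footprint is given by $t\in[s_k,s_{k+1}]$, $|u-i|\leq1$, and $\norm{y-c_k(t)}\leq3w_j$. These atoms sum to $U_k$.
\end{itemize}
Let $\mathcal D$ be the finite set of all labeled atoms that occur for \textit{some} choice of offsets. The atoms that occur for the actual offsets are called \textit{real}.

Put $g=\lceil\sqrt n/2\rceil$. Given the offsets, draw independently for each $\varphi\in\mathcal D$ a uniformly random set $A_\varphi\subseteq\{1,\dots,n\}$. Its size is $\lfloor n/2\rfloor+g$ if $\varphi$ is real, and $\lfloor n/2\rfloor$ otherwise. Define
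\begin{align}\label{Comp}
f_i=G-\frac ng\sum_{\varphi\in\mathcal D}\Big(\mathbf 1\{i\in A_\varphi\}-\frac{\lfloor n/2\rfloor}n\Big)\varphi.
\end{align}
Each component thus contains pieces of all possible valleys, and only the real pieces survive averaging.

\begin{proposition}[Proof in Appendix \ref{PP2}]\label{P2}
For every outcome, $\frac1n\sum_if_i=\Phi$ and $\norm{\nabla^{p+1}f_i}\leq C_p\sqrt n$ for all $i$.
\end{proposition}

Proposition \ref{P2} relies on the constant dimension. There are exponentially many valleys, but only boundedly many of their pieces overlap at each point and level.

\subsection{The Cost of Following the Valley}
We strengthen the oracle so that a query $(i,x)$ returns the bit $\mathbf 1\{i\in A_\varphi\}$ for every $\varphi\in\mathcal D$ whose footprint contains $x$. These bits determine $f_i$ in a neighborhood of $x$. A query \textit{touches} hop $k$ if $x$ lies in the footprint of a real atom of that hop.

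Let $\PP_k$, with expectation $\E_k$, be the experiment in which all offsets are drawn as before, but only the real atoms of hops $1,\dots,k$ receive the larger sets $A_\varphi$. The actual instance is $\PP_M$. Under $\PP_k$, the transcript is independent of the offsets of later hops.

\begin{lemma}[Proof in Appendix \ref{PL3}]\label{L3}
Suppose that hops $k+1,\dots,k'$ have level at most $j$, and let $0<\eta'\leq1/100$. Stop an algorithm by a rule, which may depend on the offsets, under which at most $\eta'n$ answered queries touch these hops. Then the joint laws of the offsets and the stopped transcript under $\PP_k$ and $\PP_{k'}$ are within total variation distance $5\sqrt{(j+1)\eta'}$.
\end{lemma}

Let $\eta\leq1/200$ be a small absolute constant, and set $\eta_j=16^{-j}\eta$ and $\nu=\lceil\eta n\rceil$. The \textit{slab} of a walk is the set of points whose time lies between the start of the walk and the end of phase $2$ of the hop that follows it. The slab of the root is $\{t\geq0\}$. A slab contains the footprints of all hops within its walk. The slabs of the subwalks of $W$ are disjoint subsets of the slab of $W$.

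\begin{definition}[Resolved Walk]
A walk $W$ of level $j$ is \emph{resolved} at the first query by which either more than $\eta_jn$ queries have touched its last hop, or $b(W)\triangleq2^j\nu N(W)$ queries have been made in its slab. Let $Q_W\leq b(W)$ count the queries in its slab up to and including that query, or in the whole run if there is no such query.
\end{definition}

\begin{proposition}[Proof in Appendix \ref{PP3}]\label{P3}
For sufficiently small $\eta$ and then sufficiently large $\lambda$, every algorithm and every walk $W$ with last hop $k$ satisfy
\[\PP_k(W\text{ is resolved})\leq\frac{2\,\E_k[Q_W]}{\nu N(W)}+\frac1{10}.\]
\end{proposition}

Because this bound is linear in the expected number of queries, the costs of the subwalks add up. This avoids losing a constant factor at every level.

\subsection{The Optimal Rate}
Rescaling the instance gives our lower bound.
\begin{theorem}[Proof in Appendix \ref{PT2}]\label{T2}
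Let $d\geq10$ and $\Gamma\geq2$. Every algorithm that solves the class given by Assumption \ref{A1} makes at least $c_p(n+n^{1-1/(2p)}\Gamma)$ queries in the worst case.
\end{theorem}
Theorems \ref{T1} and \ref{T2} together answer both questions.
\begin{corollary}[Optimal Complexity]
For all $n,p\geq1$, $d\geq10$, and $\Gamma\geq2$, the complexity under either Assumption \ref{A1} or Assumption \ref{A2} is
\[\Theta\Big(n+n^{1-\frac1{2p}}\,L^{1/p}\Delta\,\epsilon^{-\frac{p+1}p}\Big),\]
with constants that depend only on $p$.
\end{corollary}
\begin{remark}
Some condition on $d$ is necessary, since the lower bound fails for $n=p=1$ and $d\leq5$ \cite{HZ,Six}. We do not claim that ten is the smallest possible dimension.
\end{remark}

\section{Conclusions}
We have determined the randomized query complexity of nonconvex finite-sum optimization for every order $p$. Sampling saves a factor $n^{1/(2p)}$ over full passes in the accuracy-dependent term. Neither individual smoothness nor a fixed dimension $d\geq10$ allows a larger saving.

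Two directions remain. The first is the complexity in dimensions below ten. The second is a cost model that charges more for higher derivatives than for gradients, where the best spacing of full passes may be different.

\appendix
\subsection{Proof of Lemma \ref{L1}}\label{PL1}
For $p=1$, the gradient $\nabla P_i$ is constant, and the claim is Assumption \ref{A2}. Let $p\geq2$, and define
\[u_k=\sup_{z\in B(a,h)}\Big(\frac1n\sum_i\norm{\nabla^kR_i(z)}^2\Big)^{1/2}.\]
Since $\nabla^pR_i(z)=\nabla^pf_i(z)-\nabla^pf_i(a)$, we have $u_p\leq Lh$. For $k<p$ we have $\nabla^kR_i(a)=0$, so
\[\nabla^kR_i(z)=\int_0^1\nabla^{k+1}R_i(a+s(z-a))[z-a]\,ds.\]
Minkowski's inequality gives $u_k\leq hu_{k+1}$, and hence $u_2\leq Lh^{p-1}$. Integrating $\nabla^2R_i$ along the segment from $y$ to $x$ and applying Minkowski's inequality again proves the claim.

\subsection{Proof of Theorem \ref{T1}}\label{PT1}
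Fix an epoch. For $t<m$, the ball $B(x_t,r)$ lies in $B(a,h)$, and $Lh^{p-1}r=\epsilon/48$. The sequence $v_t-\nabla R(x_t)$ starts at zero. It is a martingale, because each batch is drawn after $x_{t+1}$ is chosen. By Lemma \ref{L1}, each increment has second moment at most $(\epsilon/48)^2/m$. Therefore
\[e_t\triangleq\norm{v_t-\nabla R(x_t)}+\epsilon/48\quad\text{satisfies}\quad\E[e_t]\leq\epsilon/24.\]
Lemma \ref{L1} and Jensen's inequality also give
\begin{align}\label{Model}
\norm{\nabla F(z)-\nabla P(z)-v_t}\leq e_t,\quad z\in B(x_t,r).
\end{align}

Compare the objective of the step at $x_{t+1}$ and at $x_t$, and integrate \eqref{Model} along the segment between them. This gives
\[F(x_{t+1})\leq F(x_t)-\frac\epsilon2\norm{x_{t+1}-x_t}+re_t.\]
Sum over all $Sm$ steps and take expectations. The randomly chosen step has length exactly $r$ with probability at most
\[\frac2{\epsilon r}\Big(\frac\Delta{Sm}+\frac{r\epsilon}{24}\Big)=\frac{2\Delta}{\epsilon Sh}+\frac1{12}\leq\frac14.\]
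By Markov's inequality, it has $e_t>\epsilon/2$ with probability at most $1/12$. With probability at least $2/3$, neither event occurs. In that case $x_{t+1}$ is an interior minimizer of $P+\langle v_t,\cdot\rangle$ plus an $(\epsilon/2)$-Lipschitz function. Hence $\norm{\nabla P(x_{t+1})+v_t}\leq\epsilon/2$, and \eqref{Model} gives $\norm{\nabla F(x_{t+1})}\leq\epsilon$.

Since $P_i$ is stored, evaluating $\nabla R_i$ takes one query. An epoch thus uses at most $n+2m^2\leq9n$ queries. Finally, $\Delta/(\epsilon h)=(48/m)^{1/p}\Gamma$, so $S\leq1+576\,n^{-1/(2p)}\Gamma$.

\subsection{Proof of Lemma \ref{L2}}\label{PL2}
The width $w_{j+1}$ is within an absolute constant factor of $w_j^{5/4}$. Thus $\tau_j\leq Cw_j^{25/16}$, which gives $T_0\leq w_0^\alpha$ for large $\lambda$. For $j\geq1$ we have $T_{j-1}\leq Cw_j^{4\alpha/5}$, and so $T_{j-1}+2\tau_j\leq w_j^\alpha/2$. It follows that $K_j\geq1$ and, by maximality, $T_j\geq w_j^\alpha/2$. For $j\geq2$ we obtain
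\begin{align}\label{Over}
\tau_j/T_{j-1}\leq Cw_{j-1}^{125/64-\alpha}=Cw_{j-1}^{-1/64}\leq1.
\end{align}
A level-$j$ walk with $K$ subwalks lasts at most $K(T_{j-1}+2\tau_j)$. Every root $W$ therefore satisfies
\[T/N(W)\leq T_0\prod_{j\geq1}(1+2\tau_j/T_{j-1}).\]
By \eqref{Over}, the right-hand side is a finite constant that depends only on $\lambda$.

It remains to find a root with $T^*/3\leq T\leq T^*$. Choose $j\geq2$ with $T_{j-1}\leq T^*<T_j$. If $T^*\leq3T_{j-1}$, take a full walk of level $j-1$. Otherwise a level-$j$ walk with one subwalk fits within $T^*$, by \eqref{Over}. Take the largest number of subwalks that fits. Adding one more would at most double the duration, so $T\geq T^*/2$.

\subsection{Proof of Proposition \ref{P1}}\label{PP1}
\textit{The schedule.} The levels of consecutive hops differ by one. If hop $k$ is the first hop of its own walk, then no $l$ has $l^+=k$. Otherwise exactly two do, namely hop $k-1$ and the previous hop of level $j(k)$. In both cases,
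\[I_k=\sum_{l:\,l^+=k}(I_l+2\tau_{j(l)}).\]
Observe that $\theta_{k,13}>0$ implies $\theta_{k,2}=1$, and that $\theta_{k^+,2}>0$ implies $\theta_{k,13}=1$ and $E_k=2\tau_{j(k)}$. The coefficients of the wells in \eqref{Tube} and \eqref{Station} thus add up to
\[\theta_{k,2}I_k+E_k-\theta_{k^+,2}(I_k+2\tau_{j(k)}).\]
Summing over $k$, the total coefficient of all wells is $D(t)\triangleq\sum_kE_k(t)\leq2T$. For $t\leq T$ we have $D'(t)=2\theta(t)$, so
\begin{align}\label{Floor}
\partial_tG-D'(t)=-1.
\end{align}

Call a well or cone \textit{present} if its coefficient is nonzero. During hop $k$, the only wells that can be present are those of
\begin{itemize}
\item the tube $U_k$, and the station $V_k$ in phase $13$;
\item the stations $V_l$ with $l^+=k$, in phases $1$ and $2$;
\item the stations $V_l$ with $l<k<l^+$, which we say \textit{enclose} hop $k$.
\end{itemize}
The only cones that can be present are those of $U_k$, of $V_{k-1}$ in phases $1$ and $2$, and of $V_k$ in phases $12$ and $13$. For $t\geq T$, only $V_M$ is present. At most two cones are thus present at any time, and $\Phi\geq-1-2T-6\kappa w_{J+1}\geq-3T$. Since $\Phi(0)=0$, this proves the first claim.

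Suppose that $V_l$ encloses hop $k$, and let $w=w_{j(l)+1}$ be its width. Then hop $k$ lies within the subwalk centered at $a_l$. By \eqref{Cube}, its route stays within distance $3w/16$ of $a_l$. Since $3w_{j(k)+1}\leq3w/16$,
\begin{align}\label{Flat}
\psi_w(\cdot-a_l)=1\ \text{ near }B\big(c_k(t),3w_{j(k)+1}\big).
\end{align}

\textit{The ends.} For $t\leq0$ we have $\partial_t\Phi=-1$. For $t\geq T$ and $\norm{y-a_M}>3w_{J+1}$ we have $\partial_t\Phi=1$. In phase $1$ of hop $1$, all terms are centered at $0$. There the radial derivative of $\Phi$ is at least $\kappa/2=1/32$ for $\norm y\geq1$, while \eqref{Floor} gives $\partial_t\Phi\leq-1$ for $\norm y\leq1$.

\textit{The remaining phases.} By continuity, we may take $t$ in the interior of a phase of hop $k$, of level $j$. Here $\partial_tG=1$. Put $z=c_k(t)$, and define
\[w^*=\begin{cases}w_{j(k-1)+1}&\text{in phase }1,\\ w_j&\text{in phases }2,\dots,12,\\ w_{j+1}&\text{in phase }13.\end{cases}\]
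Note that $w_j\leq w_{j(k-1)+1}\leq w_{j+2}$ for $k\geq2$. We use three facts.
\begin{enumerate}
\item Every present cone is centered at $z$, and one of width $w^*$ has coefficient $1$. At most one cone coefficient is changing. This change contributes at most $(2/w_{j+2})\cdot3\kappa w_{j+2}=6\kappa$ to $\partial_t\Phi$ in absolute value.
\item Every present well is centered at $z$ or equals $1$ near $B(z,3w^*)$. In phases $3,\dots,11$, the latter holds for all present wells except that of $U_k$. This follows from \eqref{Flat}, applied to hop $k-1$ in phases $1$ and $2$, and to hop $k$ afterwards.
\item Every well with an increasing coefficient is centered at $z$ and has width at most $w^*$. Indeed, it belongs to $U_k$, to $V_{k-1}$ in phase $1$, or to $V_k$ in phase $13$.
\end{enumerate}
Let $\partial$ be the derivative along $(1,c_k'(t))$, a vector of norm at most $\sqrt5$. It annihilates every function of $y-c_k(t)$, and $|\partial G-1|\leq\kappa$. Outside phases $3,\dots,11$, it equals $\partial_t$. Put $\rho=\norm{y-z}$.

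If $\rho\leq1$, all present wells equal $1$ near $y$. By \eqref{Floor} and the first fact, $\partial\Phi\leq-1+7\kappa$.

If $1\leq\rho\leq2w^*$, every present well and cone is locally constant in $y$ or radially nonincreasing about $z$. All coefficients are nonnegative, and $\norm{\nabla_yG}\leq\kappa/2$. The cone of width $w^*$ therefore makes the radial derivative of $\Phi$ about $z$ at least $\kappa/2$.

If $\rho\geq2w^*$, the wells with increasing coefficients vanish at $y$, and so does the well of $U_k$. Outside phases $3,\dots,11$, nothing moves, so $\partial_t\Phi\geq1-6\kappa$. In phases $3,\dots,11$, only $G$ and $U_k$ depend on $t$. Then $\partial_t\Phi=1$ for $\rho\geq3w^*$, and the second fact gives $\partial\Phi\geq1-\kappa$ for $2w^*\leq\rho\leq3w^*$.

In all cases, $\norm{\nabla\Phi}\geq1/32$.

\subsection{Proof of Proposition \ref{P2}}\label{PP2}
Averaging \eqref{Comp} over $i$ gives the coefficient $-1$ to each real atom and $0$ to the others. Hence the average is $\Phi$. Since $n/g\leq2\sqrt n$ and $\norm{\nabla^{p+1}G}\leq C_p$, it suffices to prove that
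\begin{align}\label{Sum}
\sum_{\varphi\in\mathcal D}\norm{\nabla^{p+1}\varphi(t,y)}\leq C_p\quad\text{for all }(t,y).
\end{align}

\textit{Overlap.} A time $t$ lies in at most two hops, and satisfies $|u-i|\leq1$ for at most three $i$ in each. Given $k$ and $i$, a tube atom of level $j$ is determined by a point of $w_j\mathbb Z^9$ and two steps, each with $19$ possibilities. If its footprint contains $(t,y)$, that lattice point is within $5w_j$ of $y$. So at most $C$ tube atoms contribute to \eqref{Sum}. Similarly, $t$ lies in the station intervals of at most two hops of each level $j$, and their destinations lie in $w_{j+1}\mathbb Z^9$. So at most $C$ station atoms of each level contribute.

\textit{Size.} Consider a tube atom of level $j$. The derivatives of order $e$ of its time cutoffs and of $\psi_{w_j}(y-c_k(t))$ are $\mathcal O(w_j^{-e})$. The derivatives of positive order of $E_k$ and of $\Lambda_{w_j}(y-c_k(t))$ are $\mathcal O(1)$. Also, $I_k+E_k\leq2w_j^2$ and $\Lambda_{w_j}\leq w_j$. Since $p+1\geq2$, the product rule gives $\norm{\nabla^{p+1}\varphi}\leq C_p$.

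The same argument applies to a station atom of hop $k$, with $w_{j+1}$ in place of $w_j$, because all of its time cutoffs have scale at least $w_{j+1}$. After hop $k+1$, its cone has vanished and $E_k$ is constant. The bound then improves to
\[C_pT_j/w_{j+1}^2\leq C_pw_j^{-1/2}.\]
At a given time, the station atoms of at most three hops need the bound $C_p$. The others contribute at most $C_p\sum_jw_j^{-1/2}\leq C_p$. This proves \eqref{Sum}.

\subsection{Proof of Lemma \ref{L3}}\label{PL3}
Condition on the offsets and on the algorithm's random seed. The two experiments differ only in the sets $A_\varphi$ of the real atoms of hops $k+1,\dots,k'$. If $\eta'n<1$, no bit of these sets is revealed, and the laws coincide. Otherwise $n\geq100$.

Consider a new bit of such a set, after $u\leq n/100$ of its bits have been revealed and $v$ of them were ones. In the two experiments, the new bit equals one with respective probabilities
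\[\frac{\lfloor n/2\rfloor-v}{n-u}\quad\text{and}\quad\frac{\lfloor n/2\rfloor+g-v}{n-u}.\]
Both lie in $[1/3,2/3]$, and they differ by at most $1/\sqrt n$. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is at most $9/(2n)$. Repeated bits and bits of other sets contribute nothing.

A point lies in the footprints of at most six real tube atoms, and at most two real station atoms per level. Hence at most $8(j+1)\eta'n$ relevant bits are revealed. By the chain rule, the total divergence is at most $36(j+1)\eta'$. Pinsker's inequality and averaging over the conditioning complete the proof.

\subsection{Proof of Proposition \ref{P3}}\label{PP3}
We show by induction on the level $j$ that, for every algorithm,
\begin{align}\label{Ind}
\PP_k(W\text{ is resolved})\leq\frac{\mu_j\,\E_k[Q_W]}{\nu N(W)}+\zeta_j,
\end{align}
where $\mu_j=2-2^{-j}$, $\zeta_0=0$, and $\zeta_j$ is defined below. At level $0$, resolution requires $Q_W\geq\nu$, so \eqref{Ind} is Markov's inequality.

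Let $j\geq1$, and let $W$ have $K$ subwalks. We may assume that the algorithm halts at its $b(W)$th query in the slab of $W$, since this changes neither side of \eqref{Ind}. Let $\mathcal F$ be the event that more than $\eta_jn$ queries touch hop $k$. If $W$ is resolved and $\mathcal F$ fails, then $Q_W=b(W)$. Hence
\begin{align}\label{Cap}
\PP_k(W\text{ is resolved})\leq\PP_k(\mathcal F)+\E_k[Q_W]/b(W).
\end{align}
Fix a subwalk $W'$ of $W$, and let $l$ be its last hop.

\textit{Step 1: Later hops are hard to guess.} We claim that, given the offsets of hops $1,\dots,l-1$, a fixed point $(t,y)$ touches one of the hops $l+1,\dots,k$ with probability at most $Cw_j^{-2}$.

First consider the tubes of level $j$. The time $t$ belongs to at most one level-$j$ hop $i\in\{l+1,\dots,k\}$. At least eight coordinates of $c_i(t)$ equal the corresponding coordinate of $a_{i-1}$ or of $a_i$, in a pattern determined by $t$. Hop $i-1\geq l$ has level $j-1$. Given all other offsets, the coordinates of $a_{i-1}$ and $a_i$ are independent. Each is uniform on at least $w_j^{1/4}/C$ values spaced at least $w_j$ apart. At most seven of these values lie within $3w_j$ of a given number. Therefore
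\[\PP\big(\norm{y-c_i(t)}\leq3w_j\big)\leq(Cw_j^{-1/4})^8\leq Cw_j^{-2}.\]

Every other footprint in question belongs to the station of a level-$j$ hop $i>l$, or to the subwalk that follows such a hop. By \eqref{Cube}, the footprints of that subwalk lie inside the footprint of $V_i$. At most two such $i$ are relevant at time $t$. For each, $\norm{y-a_i}\leq3w_{j+1}$ has probability at most $(Cw_{j+1}^{-1/4})^9\leq Cw_j^{-2}$. This proves the claim.

\textit{Step 2: Stopping.} Stop the run, without answering, at the first query by which one of the following has happened:
\begin{itemize}
\item more than $\eta_{j-1}n$ queries have touched hop $l$;
\item more than $\eta_jn$ queries have touched hops $l+1,\dots,k$.
\end{itemize}
Let $\mathcal X$ and $\mathcal Y$ be the events that the run is stopped with the first and the second condition true, respectively. Then $\mathcal F\subseteq\mathcal X\cup\mathcal Y$. By Lemma \ref{L3}, the stopped experiments $\PP_{l-1}$, $\PP_l$, and $\PP_k$ are pairwise within total variation distance
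\[\beta_j\triangleq5\sqrt{17(j+1)\eta_j}.\]

Under $\PP_{l-1}$, the queries of the unstopped run are independent of the offsets of hops $l,\dots,M$. At most $b(W)\leq2^jnw_j^\alpha$ of them lie in the slab of $W$. Step 1 and Markov's inequality give
\[\PP_{l-1}(\mathcal Y)\leq\frac{Cb(W)}{w_j^2\,\eta_jn}\leq\xi_j\triangleq\frac{C\,32^j}{\eta\,w_j^{1/32}}.\]
Consequently, both $\PP_l(\mathcal Y)$ and $\PP_k(\mathcal Y)$ are at most $\xi_j+\beta_j$.

\textit{Step 3: Charging the subwalk.} Let $\widetilde Q_{W'}$ be the number of queries counted by $Q_{W'}$ that occur no later than the stopping query. It is a function of the offsets and the stopped transcript, and it is at most $b(W')$. On $\mathcal X$, the walk $W'$ is resolved by the stopping query. Hence $\widetilde Q_{W'}=Q_{W'}$ outside $\mathcal Y$, and
\[\E_l[Q_{W'}]\leq\E_k[\widetilde Q_{W'}]+b(W')(\xi_j+2\beta_j).\]
Moreover,
\[\PP_k(\mathcal F)\leq\PP_l(W'\text{ is resolved})+\xi_j+2\beta_j.\]
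Apply \eqref{Ind} to $W'$, and use $\mu_{j-1}b(W')\leq2^j\nu N(W')$. We obtain
\begin{align}\label{Child}
\PP_k(\mathcal F)\leq\frac{\mu_{j-1}\E_k[\widetilde Q_{W'}]}{\nu N(W')}+\zeta_j,
\end{align}
where $\zeta_j\triangleq\zeta_{j-1}+(2^j+1)(\xi_j+2\beta_j)$.

\textit{Step 4: Averaging.} The slabs of the subwalks are disjoint. No $\widetilde Q_{W'}$ counts a query made after $W$ is resolved, because by then the algorithm has halted or the second stopping condition holds. Hence $\sum_{W'}\widetilde Q_{W'}\leq Q_W$. Average \eqref{Child} over the $K$ subwalks, use $N(W)=KN(W')$, and substitute into \eqref{Cap}. Since $\mu_{j-1}+2^{-j}=\mu_j$, this proves \eqref{Ind}.

Finally, for every $j$,
\[\zeta_j\leq C\sqrt\eta\sum_{i\geq1}\frac{\sqrt{i+1}}{2^i}+\frac C\eta\sum_{i\geq1}64^i\,2^{-\lambda(5/4)^i/32}.\]
Choose $\eta$ so that the first term is at most $1/20$. The second term tends to zero as $\lambda\to\infty$, so we can choose $\lambda$ to make it at most $1/20$ as well.

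\subsection{Proof of Theorem \ref{T2}}\label{PT2}
Functions on $\R^{10}$ extend to $\R^d$ by ignoring the extra coordinates, so let $d=10$.

\textit{The unscaled instance.} Let $W$ be the root, and consider an algorithm that makes at most $\nu N(W)/20$ queries to \eqref{Comp}. By Proposition \ref{P3}, it resolves $W$ with probability at most $1/5$.

Stop it, without answering, at the first query by which more than $\eta_Jn$ queries have touched hop $M$. This does not happen unless $W$ is resolved. By Lemma \ref{L3}, the stopped experiments $\PP_M$ and $\PP_{M-1}$ are within total variation distance $5\sqrt{(J+1)\eta_J}\leq5\sqrt\eta$. Under $\PP_{M-1}$, the output $(t,y)$ of the unstopped run is independent of the last offset. It therefore satisfies $\norm{y-a_M}\leq3w_{J+1}$ with probability at most $Cw_J^{-2}$.

By Proposition \ref{P1}, the output under $\PP_M$ has $\norm{\nabla\Phi}\leq1/64$ with probability at most
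\[1/5+5\sqrt\eta+Cw_J^{-2}<1/2,\]
provided that $\eta$ was chosen small enough and $\lambda$ large enough. In particular, the success probability is below $1/2$ on some fixed instance.

\textit{Rescaling.} With $C_p$ from Proposition \ref{P2}, set
\[\ell=\Big(\frac{64C_p\sqrt n\,\epsilon}L\Big)^{1/p},\quad T^*=\frac\Delta{192\,\epsilon\ell}=c_p\,n^{-1/(2p)}\Gamma.\]
Suppose that $T^*\geq T_1$. Take the root given by Lemma \ref{L2}, and use the components $64\epsilon\ell f_i(x/\ell)$. They satisfy Assumption \ref{A1}, and the initial gap of their average is at most $192\epsilon\ell T\leq\Delta$. The gradient of the average has norm at most $\epsilon$ at $x$ exactly when $\norm{\nabla\Phi(x/\ell)}\leq1/64$. Solving the class thus takes more than
\[\nu N(W)/20\geq c\,nT^*=c_p\,n^{1-1/(2p)}\Gamma\]
queries. If instead $T^*<T_1$, then $n^{1-1/(2p)}\Gamma\leq C_pn$. In both cases, it remains only to show that $n$ queries are necessary.

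\textit{The term $n$.} Let $\sigma$ be a uniform random sign, and let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussians with average $\bar\gamma$. For $H>0$, put
\[f_i(x)=\frac{\epsilon^2}\Delta x_1^2-\big(2\epsilon\sigma+H(\gamma_i-\bar\gamma)\big)x_1.\]
The initial gap of the average is $\Delta$. Assumption \ref{A1} holds trivially for $p\geq2$, and it holds for $p=1$ because $\Gamma\geq2$. At every $\epsilon$-stationary point, the coordinate $x_1$ has sign $\sigma$.

An algorithm with at most $n-1$ queries sees at most $n-1$ of the linear coefficients. By exchangeability, we may take these to be the first $n-1$. Given $\sigma$, they are Gaussian with a mean that does not depend on $H$ and with covariance $H^2$ times a fixed nonsingular matrix. Their laws for $\sigma=1$ and $\sigma=-1$ thus have total variation distance tending to zero as $H\to\infty$. For large $H$, the success probability is below $2/3$. This completes the proof.

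\end{document}
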